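\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{exmp}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\sign}{\operatorname{sign}}

\title{Confidence intervals after clustering via shuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods for inference after clustering are typically tailored to one algorithm, or require that the clusters be estimated from a noisy copy of the data. We show that marginal coverage can be had without either restriction. Consider $n$ independent observations from a known family, each with its own unknown parameter. The analyst sees all of them, unperturbed but in random order, and selects by any means a weighted average of a bounded function of their parameters. We give a confidence interval for this target that is valid in finite samples, for every selection rule and all fixed parameter values. For exponential families of fixed dimension with compact parameter sets, with or without zero inflation, the interval is nearly optimal for every rule at once. Specifically, when the parameters are drawn independently from any common distribution, it is at most polylogarithmically longer than $n^{-1/2}$ plus the length of any valid competitor, even one designed for the rule, with probability governed by the competitor's level. In fixed dimension, its length is $n^{-1/2}$ up to logarithms for Gaussian, Poisson and negative binomial data with compact parameter sets and known dispersion. If instead zero-inflation probabilities are unknown and vary across observations, then no method gives shrinking intervals for clusters that differ in their share of zeros. Finally, for rules that act on each observation separately, the exact root-$n$ rate is attainable if and only if an orthogonalization identity holds.
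\end{abstract}

\section{Introduction}
\label{sec:intro}

An analyst who has clustered a dataset will usually want to know how far apart the clusters are. The difference between their sample means overstates the answer, and sample splitting does not repair it \citep{gao}. Recently, \citet{dzw} proposed a test that applies to any clustering algorithm and to a wide range of distributions. They cluster a noisy copy $X+W$ of the data, and then check whether $X-W$ can be orthogonalized against $X+W$ under the selected null. Their guarantee is asymptotic, and in the clustering application it concerns the null that all observations in two clusters have identical parameters. It does not supply an interval for the effect size, and it does not apply to clusters computed from $X$ itself. In this paper we address both tasks, and we determine, up to logarithmic factors in many models, how well any method can do them.

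Formally, let $X_i\sim f_{\theta_i}$ for $i=1,\dots,n$ be independent, where $\{f_\theta:\theta\in\Theta\}$ is a known family and $\theta_1,\dots,\theta_n$ are fixed and unknown. Let $\mu:\Theta\to[-1,1]$ be a feature of interest, such as the rescaled mean of one coordinate. The analyst uses the data to attach a weight in $[-1,1]$ to each observation, and asks for the corresponding weighted average $\Delta$ of $\mu(\theta_1),\dots,\mu(\theta_n)$. We require only that the rows be \emph{shuffled} before the analyst sees them. For a clustering algorithm that ignores the order of its input, this changes nothing.

The shuffle acts as a prior that is correct by construction: the parameters are assigned to the rows uniformly at random. Under this prior, the posterior moment generating function of $\Delta$ is a ratio of two permanents, whatever the selection rule. We bound the relevant permanent by a mixture likelihood, and maximize over the unknown mixing distribution. This leads to the following results.

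\begin{enumerate}
\item \emph{Validity} (Theorem~\ref{thm:valid}). The resulting interval $C$ covers $\Delta$ with probability at least $1-\alpha$, for every dominated family, sample size, parameter vector and selection rule. It is computed from the data and the selected weights alone.
\item \emph{Near-optimality for every rule} (Theorem~\ref{thm:opt}). Let $C'$ be any interval with coverage $1-\alpha'$ for the rule in use. Suppose that the $\theta_i$ are drawn independently from an arbitrary common distribution. Then, on the same dataset,
\[
|C|\le \operatorname{polylog}(n)\,\big(|C'|+n^{-1/2}\big)
\]
with probability at least $1-2\alpha'-\delta$, for any fixed $\delta>0$. This holds for every family of polylogarithmic approximate rank. Examples are exponential families of fixed dimension with parameters in a compact interior set, and their zero-inflated versions.
\item \emph{Rates} (Theorem~\ref{thm:rate} and Section~\ref{sec:cases}). For Gaussian data with known covariance and for standard count models with known dispersion, in fixed dimension and with compact parameter sets, $|C|$ is at most $n^{-1/2}$ times logarithmic factors, for all rules and all fixed parameters. For $p$-dimensional Gaussian data with at most $k$ distinct mean vectors in a bounded cube, the bound is $\sqrt{kp/n}$ times a logarithm. In the zero-inflated Poisson model of \citet{dzw}, no valid interval shrinks if the clusters differ in their share of zeros.
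\item \emph{The role of noise} (Section~\ref{sec:noise}). For rules that act on each observation separately, the exact root-$n$ rate is attainable if and only if an exact orthogonalization identity holds. For Gaussian data, added noise creates such an identity where hard thresholding has none.
\end{enumerate}

Our coverage is marginal over the selection, as in \citet{berk}. In this respect it is weaker than that of conditional methods, which are available for particular clustering algorithms with Gaussian data \citep{gao,chen}. It is also weaker than that of data thinning and data fission, which withhold part of the information from the selection step \citep{rasines,neufeld,gdt,leiner}; see \citet{review} for a review. Remark~\ref{rem:cond} describes the conditional guarantee that does follow. Simultaneous coverage over all weights, in the style of \citet{berk}, would force intervals of constant length (Proposition~\ref{prop:limits}).

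Our approach draws on several ideas from empirical Bayes. That posterior inference is unaffected by selection is classical \citep{dawid}, and \citet{efron} uses an estimated prior to remove selection bias. The link between permutation-invariant procedures and the uniform prior on permutations goes back to compound decision theory \citep{hannan,greenshtein,weinstein}, and \citet{han} compare permutation mixtures with product distributions by way of permanents. \citet{zhang} studies the estimation of sums $\sum_i u(X_i,\theta_i)$ for a pre-specified function $u$, and \citet{ignatiadis} give intervals for posterior means when the parameters are a random sample. To our knowledge, these works give neither finite-sample coverage at fixed parameters for an arbitrary rule, nor a comparison with all intervals for that rule.

Section~\ref{sec:recast} constructs the interval, and Section~\ref{sec:length} studies its length. Section~\ref{sec:cases} works out several models, and Section~\ref{sec:noise} examines what is gained by adding noise. Section~\ref{sec:discussion} discusses limitations. All proofs are in the supplementary materials.

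\section{Recasting $\Delta$ as a tilt of a mixture likelihood}
\label{sec:recast}

Throughout, $n\ge2$, and the $f_\theta$ are densities with respect to a $\sigma$-finite measure on a Borel set $\cX\subseteq\R^p$. We assume that $f_\theta(x)$ is jointly measurable and that $\mu$ is measurable. We also take the supremum in \eqref{eq:Lambda} below to be measurable, as it is in all of our examples. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for norms under the dominating measure, and $|C|$ for the length of an interval $C$.

\begin{algorithm}[Selection on shuffled data]
\label{alg:select}
Input: independent $X_i\sim f_{\theta_i}$ for $i=1,\dots,n$, and a measurable selection rule $S$.
\begin{enumerate}
\item Draw a uniformly random permutation $\tau$ independently of $X$, and set $Z_i=X_{\tau(i)}$.
\item Compute weights $v=S(Z,\omega)\in[-1,1]^n$, where $\omega$ is auxiliary randomness independent of $(X,\tau)$.
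\item Define the target $\Delta=\frac1n\sum_{i=1}^n v_i\,\mu(\theta_{\tau(i)})$.
\end{enumerate}
\end{algorithm}

\begin{exmp}
\label{ex:cluster}
Suppose that the analyst extracts two clusters $\widehat{\mathcal C}_1$ and $\widehat{\mathcal C}_2$ from $Z$, of sizes $n_1\le n_2$. Let $v_i=1$ on the first cluster, $v_i=-n_1/n_2$ on the second, and $v_i=0$ elsewhere. Then $(n/n_1)\Delta$ is the difference between the averages of $\mu$ over the two clusters. The rule may involve dimension reduction, tuning, and visual inspection.
\end{exmp}

\begin{exmp}
Since $S$ may be randomized, it may first add noise to $Z$ or thin it, and then cluster the result. Our results therefore also cover the targets selected by data fission, data thinning and orthogonalization, when these are run on shuffled rows.
\end{exmp}

Recall that the permanent of an $n\times n$ matrix is $\per(A)=\sum_\sigma\prod_iA_{i\sigma(i)}$, with the sum taken over all permutations. Our starting point holds regardless of $S$.

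\begin{proposition}
\label{prop:identity}
For $t\in\R$, let $A^t_{ij}=f_{\theta_j}(Z_i)\exp\{tv_i\mu(\theta_j)\}$. For any function $q\ge0$ on $\cX^n$ with $\int q\le1$,
\[
\E\left[\frac{q(Z)\,e^{tn\Delta}}{\per(A^t)/n!}\right]\le1 .
\]
\end{proposition}

The free numerator $q$ plays the same part as in universal inference \citep{wasserman}. The denominator involves the unknown parameters and is hard to compute. The next lemma replaces it by a product over rows. It is a weighted inequality of Br\'egman type, similar to that of \citet{huber}, and we prove it by the entropy method of \citet{radhakrishnan}.

\begin{lemma}
\label{lem:per}
Every nonnegative $n\times n$ matrix satisfies
\[
\frac{\per(A)}{n!}\le\prod_{i=1}^n\left\{\frac1n\sum_{j=1}^nA_{ij}+\frac{2\log(en)}{n}\max_jA_{ij}\right\}.
\]
\end{lemma}

For $A=A^t$, the right-hand side depends on the parameters only through their empirical distribution $G_n=\frac1n\sum_j\delta_{\theta_j}$. Let $\cG$ be a class of finitely supported distributions on $\Theta$ that contains $G_n$. The class $\cG_{\rm all}$ of all such distributions imposes no assumption. The class $\cG_k$ of those with at most $k$ atoms expresses that there are at most $k$ true groups. Put $\kappa=6\log(en)/n$, let $\bar f_G$ be the pointwise maximum of $f_\theta$ over the atoms of $G$, and define
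\begin{equation}
\label{eq:Lambda}
\Lambda(t)=\sup_{G\in\cG}\ \sum_{i=1}^n\log\left\{\int e^{tv_i\mu(\theta)}f_\theta(Z_i)\,dG(\theta)+\kappa\bar f_G(Z_i)\right\}.
\end{equation}

\begin{algorithm}[Confidence intervals via shuffling]
\label{alg:ci}
Input: $Z$ and $v$ from Algorithm~\ref{alg:select}; a level $\alpha\in(0,1)$; a class $\cG$; and a pre-specified $q\ge0$ with $\int q\le1$.
\begin{enumerate}
\item Let $J=\lceil\log_2n\rceil+1$ and $\cT=\{1,2^{-1},\dots,2^{-(J-1)}\}$. Compute $\Lambda(\pm t)$ for $t\in\cT$.
\item Set
\[
\overline\Delta=\min_{t\in\cT}\frac{\Lambda(t)-\log q(Z)+\log(2J/\alpha)}{nt},\qquad
\underline\Delta=-\min_{t\in\cT}\frac{\Lambda(-t)-\log q(Z)+\log(2J/\alpha)}{nt}.
\]
\item Return $C=[\underline\Delta,\overline\Delta]\cap[-1,1]$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Validity of Algorithm~\ref{alg:ci}]
\label{thm:valid}
For every selection rule $S$ and all $\theta_1,\dots,\theta_n$ with $G_n\in\cG$,
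\[
P(\Delta\in C)\ge1-\alpha .
\]
\end{theorem}

In Example~\ref{ex:cluster}, we have $\Delta=0$ whenever the two clusters have the same average value of $\mu$, and in particular under the homogeneity null of \citet{dzw}. If we reject when $0\notin C$, then the probability of selecting and rejecting a true null of either kind is at most $\alpha$.

\begin{remark}
For $\cG_{\rm all}$, atoms of vanishing mass can be added to $G$, so $\bar f_G$ may be replaced by $\sup_\theta f_\theta$ in \eqref{eq:Lambda}. The objective is then concave in $G$, and has the same form as that of the nonparametric maximum likelihood estimator \citep{kiefer}. Any product of one-step-ahead predictive densities is a valid choice of $q$.
\end{remark}

\begin{remark}
\label{rem:cond}
Let $\mathcal F$ be any $\sigma$-field, such as the one generated by the cluster memberships of the original observations. By Markov's inequality, $P\{P(\Delta\notin C\mid\mathcal F)>\epsilon\}\le\alpha/\epsilon$. With $\alpha=1/n$, which leaves the rates in Section~\ref{sec:cases} unchanged, the conditional error therefore tends to zero in probability. This is a conservative version of the guarantee in \citet{dzw}. It does not protect an analysis that is reported only after a very rare selection event.
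\end{remark}

\section{The length of the interval}
\label{sec:length}

For a distribution $G$ on $\Theta$, write
\[
f_G=\int f_\theta\,dG(\theta),\qquad h_G=\int\mu(\theta)f_\theta\,dG(\theta),\qquad m_G=h_G/f_G,
\]
with $0/0=0$. Thus $m_G$ is the posterior mean of $\mu(\theta)$ under the prior $G$. Let $H(G,G')=\|\sqrt{f_G}-\sqrt{f_{G'}}\|_2$ be the Hellinger distance between two mixtures.

\subsection{Specifying $q$}

\begin{definition}
\label{def:complexity}
The class $\cG$ has \emph{complexity} $K\ge1$ if there is a list of at most $e^K$ pairs $(G,r)$, with $G\in\cG$, $r:\cX\to[0,\infty)$ and $\int r\le K/n$, such that every $G'\in\cG$ satisfies
\[
|f_{G'}-f_G|+|h_{G'}-h_G|+\kappa\bar f_{G'}\le r\quad\text{on }\cX
\]
for some pair in the list.
\end{definition}

In this case $e^{\Lambda(0)}\le\sum_{(G,r)}\prod_i(f_G+r)(Z_i)$, and the right-hand side integrates to at most $e^K(1+K/n)^n\le e^{2K}$. Since $\Lambda(0)$ does not involve $v$, we may take
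\begin{equation}
\label{eq:q}
\log q(Z)=\Lambda(0)-2K .
\end{equation}
We use this choice from now on. The complexity of $\cG_{\rm all}$ is small when the densities nearly lie in a linear space of low dimension.

\begin{definition}
\label{def:rank}
The family has \emph{approximate rank} $D$ if there are real functions $\psi_1,\dots,\psi_D,r_0$ on $\cX$ and measurable $c_1,\dots,c_D:\Theta\to[-1,1]$ such that
\[
\Big|f_\theta-\sum_{j=1}^Dc_j(\theta)\psi_j\Big|\le r_0\ \text{ for all }\theta,\qquad \sum_{j=1}^D\|\psi_j\|_1\le D,\qquad\|r_0\|_1\le\frac1n .
\]
\end{definition}

\begin{proposition}
\label{prop:rank}
\begin{enumerate}
\item[(a)] If the family has approximate rank $D$, then $\cG_{\rm all}$ has complexity $K=18D\log(en)$, with the same function $r$ in every pair.
\item[(b)] Suppose that $f_\theta=\sum_{l=1}^Lw_l(\theta)f^{(l)}_{\eta_l(\theta)}$ for measurable $w_l:\Theta\to[0,1]$ and $\eta_l$. Suppose that each $f^{(l)}$ is an exponential family of dimension at most $d$, and that $\eta_l(\Theta)$ lies in a compact subset of the interior of its natural parameter space. Then the family has approximate rank $O(\log^dn)$.
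\end{enumerate}
\end{proposition}

Part (b) includes zero-inflated families, with a point mass counted as an exponential family of dimension zero. Any family of mass functions on a finite set $\cX$ has approximate rank $|\cX|$.

\subsection{Comparison with every other interval}

Fix a rule $S$. By a \emph{competitor of level $1-\alpha'$} we mean an interval $C'$, computed from $(X,\tau,\omega)$ and possibly further independent randomness, with $P(\Delta\in C')\ge1-\alpha'$ for all $(\theta_1,\dots,\theta_n)\in\Theta^n$. A competitor need only be valid for this one rule. It may condition on the selection event, rerun the algorithm, or use a fold that the rule held out.

\begin{theorem}[Near-optimality for every rule]
\label{thm:opt}
Suppose that the family has approximate rank $D$. Let $C$ be the output of Algorithm~\ref{alg:ci} with $\cG=\cG_{\rm all}$, with $q$ as in \eqref{eq:q}, and with $K=18D\log(en)$. Let $S$ be any rule, $C'$ any competitor of level $1-\alpha'$, and $G_0$ any distribution on $\Theta$. If $\theta_1,\dots,\theta_n$ are drawn independently from $G_0$, then for every $\delta\in(0,1)$,
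\[
P\Big\{|C|\le c_\delta\,D^3\log(n/\alpha)\,\big(|C'|+n^{-1/2}\big)\Big\}\ge1-2\alpha'-\delta,
\]
where $c_\delta$ depends only on $\delta$.
\end{theorem}

For the families in Proposition~\ref{prop:rank}(b) and fixed $\alpha$, the factor is $O(\log^{3d+1}n)$. The theorem makes no identifiability assumption, so it applies whether the best attainable length is $n^{-1/2}$, something slower, or a constant. The competitor may be tuned to both $S$ and $G_0$, whereas $C$ uses neither.

The lower bound behind Theorem~\ref{thm:opt} is that a competitor must accommodate every prior that the data cannot rule out. Write $\widehat\Delta_G=\frac1n\sum_iv_im_G(Z_i)$.

\begin{proposition}
\label{prop:twopoint}
Let $C'$ be a competitor of level $1-\alpha'$, let $G_0$ and $G$ be distributions on $\Theta$, and let $\delta>0$. If the $\theta_i$ are drawn independently from $G_0$, then
\[
P\Big\{|C'|\ge|\widehat\Delta_G-\widehat\Delta_{G_0}|-2(n\delta)^{-1/2}\Big\}\ge1-2\alpha'-2\delta-\sqrt n\,H(G,G_0).
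\]
\end{proposition}

Here $G$ must be fixed before the data are seen, whereas the maximizer in \eqref{eq:Lambda} depends on $v$. The main step in proving Theorem~\ref{thm:opt} is to construct a random $G$, independent of the data, that is nearly least favourable for any realized $v$.

\subsection{Rates via orthogonalization}

To obtain explicit rates, we use a relative of the moment condition of \citet{dzw}. It asks for an observable $b(X)$ that can stand in for $a(X)\mu(\theta)$, and it must hold at every $\theta$. Its exact form is the equation behind Robbins' $u,v$ method; see \citet{zhang}.

\begin{definition}
\label{def:orth}
The feature $\mu$ is \emph{$(\sigma,\beta)$-orthogonalizable} if for every measurable $a:\cX\to[-1,1]$ there is a function $b$ such that, for all $\theta\in\Theta$,
\[
\big|\E_\theta[b(X)-a(X)\mu(\theta)]\big|\le\beta\qquad\text{and}\qquad\E_\theta[b(X)^2]\le\sigma^2 .
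\]
\end{definition}

\begin{theorem}[Length at fixed parameters]
\label{thm:rate}
Suppose that $\cG$ has complexity $K$, that $q$ is given by \eqref{eq:q}, and that $\mu$ is $(\sigma,\beta)$-orthogonalizable. For $\delta\in(0,1)$, let $K'=8K+2\log(1/\delta)+\log(2J/\alpha)$. For all $\theta_1,\dots,\theta_n$ with $G_n\in\cG$, with probability at least $1-\delta$,
\[
|C|\le17(\sigma+1)\sqrt{K'/n}+8\beta\qquad\text{for all }v\in[-1,1]^n .
\]
\end{theorem}

The function $b$ enters only the analysis. Algorithm~\ref{alg:ci} never computes it.

\section{Case studies}
\label{sec:cases}

In the two corollaries below, $\alpha$ and $\delta$ are fixed. Each bound holds with probability at least $1-\delta$, for every rule and every parameter vector in the stated model. For the contrast in Example~\ref{ex:cluster}, the lengths are multiplied by $n/n_1$.

\subsection{Gaussian data}

\begin{corollary}
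\label{cor:gauss}
Let $X_i\sim N_p(\theta_i,I_p)$ with $\Theta=[-R,R]^p$ for a fixed $R\ge1$, and let $\mu(\theta)$ be one coordinate of $\theta/R$.
\begin{enumerate}
\item[(a)] If $p$ is fixed and $\cG=\cG_{\rm all}$, then $|C|=O\big(n^{-1/2}(\log n)^{(p+2)/2}\big)$.
\item[(b)] If there are at most $k$ distinct means and $\cG=\cG_k$, then $|C|=O\big(\sqrt{kp/n}\,\log(np)\big)$, with a constant that does not depend on $k$ or $p$.
\end{enumerate}
\end{corollary}

Part (b) does not require the true groups to be separated, or the estimated clusters to resemble them.

\subsection{Counts and other nonnegative data}

\begin{corollary}
\label{cor:counts}
Let $X_i$ have a fixed number $p$ of independent coordinates. Suppose that each follows an infinitely divisible natural exponential family on $[0,\infty)$, with natural parameter in a compact subset of the interior of its range. Each coordinate may also be zero-inflated with a known probability. Let $\mu$ be the mean of one coordinate, divided by its largest possible value. With $\cG=\cG_{\rm all}$,
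\[
|C|=O\big(n^{-1/2}(\log n)^{(p+1)/2}\big).
\]
\end{corollary}

This covers the Poisson family, the negative binomial with known size, and the gamma with known shape.

\subsection{Unknown zero inflation}
\label{subsec:zip}

\citet{dzw} model single-cell RNA sequencing counts as zero-inflated Poisson, with a rate $\lambda$ and a zero-inflation probability $\pi$ for each cell and gene. Theorems~\ref{thm:valid} and~\ref{thm:opt} apply to this model when the number of genes is fixed and the rates lie in a compact subset of $(0,\infty)$. Here, however, even the best interval can be long.

\begin{corollary}
\label{cor:zip}
Let $X_i\sim\mathrm{ZIP}(\lambda_i,\pi_i)$ with $\lambda_i\le\lambda_{\max}$, and let $\mu=(1-\pi)\lambda/\lambda_{\max}$. Suppose that $\Theta$ contains $(\lambda_0,\pi_0)$ and $(\lambda_0,\pi_0\pm\epsilon)$, where $\lambda_0,\epsilon>0$. There is a $c>0$, depending only on $\lambda_0,\pi_0,\epsilon$ and $\lambda_{\max}$, such that the following holds for every $\delta>0$, every rule with $\sum_iv_i=0$, and every competitor of level $1-\alpha'$. If all parameters equal $(\lambda_0,\pi_0)$, then with probability at least $1-2\alpha'-2\delta$,
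\[
|C'|\ge c\,\Big|\frac1n\sum_{i=1}^nv_i\,I(Z_i=0)\Big|-\frac{2}{\sqrt{n\delta}} .
\]
\end{corollary}

Thus, if two clusters of size proportional to $n$ differ by a fixed amount in their share of zeros, then no valid interval for the difference in their means shrinks. This is so however the clusters were found, with or without added noise. It does not conflict with the validity of tests of exact homogeneity, but it shows that such tests cannot in general be extended to consistent intervals for the effect size.

\section{Comparison with adding noise}
\label{sec:noise}

In the fixed-dimensional models of Corollaries~\ref{cor:gauss} and~\ref{cor:counts}, shuffling already attains the root-$n$ rate up to logarithms. We now describe two ways in which noise can still shorten the interval.

Call a rule \emph{separable} if, given $Z$, the weights $v_i$ are drawn independently from a fixed Markov kernel evaluated at $Z_i$. Write $a(Z_i)=\E[v_i\mid Z_i]$. An example is $v_i=g(Z_i+W_i)$ with independent and identically distributed noise $W_i$. The next result is in the spirit of the differentiability theorem of \citet{vdv} and the duality results of \citet{donoho} and \citet{pw}.

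\begin{theorem}[Orthogonalization is necessary for the root-$n$ rate]
\label{thm:rootn}
Fix a separable rule and $\alpha'\in(0,1/2)$. The following are equivalent.
\begin{enumerate}
\item[(i)] There is a constant $c$ such that, for every $n\ge2$, some competitor of level $1-\alpha'$ always has length at most $c/\sqrt n$.
\item[(ii)] There is a function $b$ with $\E_\theta[b(X)-a(X)\mu(\theta)]=0$ for all $\theta$, and $\sup_\theta\E_\theta[b(X)^2]<\infty$.
\end{enumerate}
\end{theorem}

\begin{exmp}
Let $X\sim N(\theta,1)$ with $\theta\in[-1,1]$ and $\mu(\theta)=\theta$, and let $\phi$ be the standard Gaussian density. If $v_i=g(Z_i+W_i)$ with $W_i\sim N(0,1)$, then (ii) holds with $b(x)=\E[(x-W)g(x+W)]$, because $X-W$ is independent of $X+W$.

Now take $v_i=\sign(Z_i)$. Since $\E_\theta|X|=\theta\,\E_\theta[\sign(X)]+2\phi(\theta)$, condition (ii) would give $\int\{|x|-b(x)\}\phi(x)e^{\theta x}dx=2\phi(0)$ on $[-1,1]$. By analytic continuation, an integrable function would then have a nonzero constant Fourier transform, which is impossible. Hence the logarithmic factor in Corollary~\ref{cor:gauss}(a) cannot be replaced by a constant in a deterministic length bound, for any method.
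\end{exmp}

The second advantage concerns high dimensions and row identities. Gaussian data thinning gives root-$n$ intervals in any dimension and without a shuffle \citep{rasines}. An interval that must be valid for all rules cannot do so.

\begin{proposition}
\label{prop:limits}
Let $X_i\sim N_p(\theta_i,I_p)$ with $\Theta=[-1,1]^p$, and let $\mu(\theta)$ be the first coordinate of $\theta$. Suppose that $C'$ is computed from $(Z,v)$ alone, and has coverage $1-\alpha'$ for all rules and all parameters. Suppose that either $p\ge15\log n$, or Algorithm~\ref{alg:select} is run with $\tau$ equal to the identity. Then, for some rule and some parameters, $|C'|\ge c_0$ with probability at least $1-2\alpha'-o(1)$. Here $c_0>0$ is an absolute constant.
\end{proposition}

\section{Discussion}
\label{sec:discussion}

A clustering algorithm does not need to know which row of the data is which. We have shown that this fact alone yields finite-sample confidence intervals for the effects that it selects. For families of polylogarithmic approximate rank, and in the sense of Theorem~\ref{thm:opt}, knowledge of the algorithm is worth at most a polylogarithmic factor in length.

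The results have several limitations. The family must be correctly specified and the feature $\mu$ bounded. The rule may not use row identities or outside information attached to rows, which excludes changepoint detection. The comparison in Theorem~\ref{thm:opt} is made under independently drawn parameters, although validity and the rates hold at fixed parameters. In high dimensions some structure, such as a bound on the number of true groups, is needed. Finally, the constant in \eqref{eq:q} is conservative, and we have not studied the method numerically. A predictive choice of $q$ retains validity and may give much shorter intervals in practice.

Two questions remain open. One is the sharp power of the logarithm in Corollaries~\ref{cor:gauss} and~\ref{cor:counts}. The other is whether Theorem~\ref{thm:opt} extends to classes that are not convex, such as $\cG_k$ or models with an unknown dispersion shared by all observations.

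\newpage
\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S\arabic{lemma}}
\section*{Supplementary Materials}
\section{Proofs of technical results}

We use three standard facts: $H^2(G,G_0)$ is convex in $G$; $\|f_G-f_{G_0}\|_1\le2H(G,G_0)$; and the total variation distance between the $n$-fold products of $f_G$ and $f_{G_0}$ is at most $\sqrt n\,H(G,G_0)$. Note also that $|h_G|\le f_G$ and $|C|\le2$. For every $t_*\in[1/n,1]$, the grid $\cT$ contains a point of $[t_*/2,t_*]$.

\subsection{Proof of Proposition~\ref{prop:identity}}

\begin{proof}
Condition on $\omega$, so that $v$ and $A^t$ are functions of $Z$. The pair $(\tau,Z)$ has density $\frac1{n!}\prod_if_{\theta_{\tau(i)}}(z_i)$, so $\per(A^t)>0$ almost surely. Multiplying this density by $e^{tn\Delta}$ gives $\frac1{n!}\prod_iA^t_{i\tau(i)}$, whose sum over $\tau$ is $\per(A^t)/n!$. The expectation therefore equals the integral of $q$ over $\{\per(A^t)>0\}$, which is at most one.
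\end{proof}

\subsection{Proof of Lemma~\ref{lem:per}}

\begin{proof}
Assume that $\per(A)>0$. Let $s_i$ and $M_i$ be the sum and the maximum of row $i$. Draw a permutation $\sigma$ with probability $P(\sigma)=\prod_iA_{i\sigma(i)}/\per(A)$. Independently, draw independent uniform variables $U_1,\dots,U_n$ on $[0,1]$, and put
\[
N_i=\sum_{i':\,U_{i'}\le U_i}A_{i\sigma(i')}.
\]
Given $U$, consider visiting the rows in decreasing order of $U_i$, with each row choosing an unused column with probability proportional to its entries. This procedure outputs a permutation $\sigma$ in the support of $P$ with probability $P_U(\sigma)=\prod_iA_{i\sigma(i)}/N_i$, and these probabilities sum to at most one. Jensen's inequality gives $\E\log\{P_U(\sigma)/P(\sigma)\}\le0$, that is,
\[
\log\per(A)\le\sum_i\E\log N_i .
\]
Next, $\E[N_i\mid\sigma,U_i]=A_{i\sigma(i)}+U_i(s_i-A_{i\sigma(i)})\le U_is_i+(1-U_i)M_i$. Let $d_i=s_i/M_i\in[1,n]$, and let $y_i=(\log d_i)/(d_i-1)\in(0,1]$, with $y_i=1$ if $d_i=1$. By Jensen's inequality again,
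\[
\E\log N_i\le\int_0^1\log\{xs_i+(1-x)M_i\}\,dx=\log s_i-1+y_i .
\]
Hence $\per(A)\le e^{-n}\prod_is_ie^{y_i}$. Since $e^y\le1+2y$ on $[0,1]$ and $d_iy_i=\log d_i+y_i\le\log(en)$, we have $s_ie^{y_i}\le s_i+2M_i\log(en)$. The result follows from $n!\ge(n/e)^n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

\begin{proof}
Let $|t|\le1$. The average of row $i$ of $A^t$ is $\int e^{tv_i\mu(\theta)}f_\theta(Z_i)\,dG_n(\theta)$, and its maximum is at most $3\bar f_{G_n}(Z_i)$. Since $G_n\in\cG$, Lemma~\ref{lem:per} gives $\per(A^t)/n!\le e^{\Lambda(t)}$. By Proposition~\ref{prop:identity} and Markov's inequality,
\[
P\big\{tn\Delta>\Lambda(t)-\log q(Z)+\log(2J/\alpha)\big\}\le\frac{\alpha}{2J}.
\]
A union bound over the $2J$ values $\pm t$ with $t\in\cT$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}

\begin{proof}
(a) Associate with $G$ the vector $\big(\int c_j\,dG,\int\mu c_j\,dG\big)_{j\le D}\in[-1,1]^{2D}$. Divide this cube into $(2n)^{2D}\le e^K$ cells of side $1/n$, and choose one $G\in\cG_{\rm all}$ from each occupied cell. Let $F=\sum_j|\psi_j|$. If $G$ and $G'$ share a cell, then $|f_{G'}-f_G|$ and $|h_{G'}-h_G|$ are each at most $F/n+2r_0$. Also $\bar f_{G'}\le F+r_0$. We may therefore take $r=2F/n+4r_0+\kappa(F+r_0)$, for which
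\[
n\int r\le2D+4+6(D+1)\log(en)\le18D\log(en).
\]

(b) It is enough to approximate each of the $L$ exponential families with an error of integral at most $1/(nL)$. The expansions can then be concatenated, with their coefficients multiplied by $w_l(\theta)$.

Consider one such family $f_\eta$, with sufficient statistic $T$ and log-partition function $\zeta$. Partition the compact parameter set into finitely many measurable pieces. Arrange that each piece lies in a cube with some centre $\eta_0$ and half-side $\epsilon$, such that the concentric cube of half-side $2\epsilon$ lies in the interior of the natural parameter space. On one piece,
\[
f_\eta=e^{\zeta(\eta_0)-\zeta(\eta)}f_{\eta_0}\sum_{\mathbf j}\frac{(\eta-\eta_0)^{\mathbf j}\,T^{\mathbf j}}{\mathbf j!},
\]
where $\mathbf j$ runs over multi-indices. The first factor is at most some constant $B$. For $|\mathbf j|\le N$, take $\psi_{\mathbf j}=Bf_{\eta_0}\epsilon^{|\mathbf j|}T^{\mathbf j}/\mathbf j!$. The corresponding coefficients lie in $[-1,1]$, and we set them to zero off the piece.

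Write $|T|$ for the $\ell_1$ norm of $T$. Then $\sum_{\mathbf j}|\psi_{\mathbf j}|\le Bf_{\eta_0}e^{\epsilon|T|}$, and the omitted terms contribute at most
\[
Bf_{\eta_0}\sum_{j>N}\frac{(\epsilon|T|)^j}{j!}\le2^{-N}Bf_{\eta_0}e^{2\epsilon|T|}.
\]
The function $f_{\eta_0}e^{2\epsilon|T|}$ is integrable, because the corners of the larger cube are natural parameters. Thus $N=O(\log n)$ gives the required total error, using $O(\log^dn)$ functions whose norms have a bounded sum. Padding with zero functions makes $D$ at least as large as that sum.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:twopoint}}

\begin{proof}
Suppose first that the $\theta_i$ are drawn independently from $G$. Given $X$ and all of the auxiliary randomness, they remain independent, and $\Delta$ has mean $\widehat\Delta_G$ and variance at most $1/n$. By Chebyshev's inequality and the coverage of $C'$, the event
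\[
E_G=\big\{\operatorname{dist}(\widehat\Delta_G,C')\le(n\delta)^{-1/2}\big\}
\]
has probability at least $1-\alpha'-\delta$. This event depends only on $X$ and the auxiliary randomness, and $X$ has density $f_G^{\otimes n}$. Under $G_0$, its probability is therefore at least $1-\alpha'-\delta-\sqrt nH(G,G_0)$, while $E_{G_0}$ has probability at least $1-\alpha'-\delta$. The claimed inequality holds on $E_G\cap E_{G_0}$.
\end{proof}

\subsection{A bound on the length}

The next lemma reduces the supremum in \eqref{eq:Lambda} to a finite maximum. We will control that maximum by the usual square-root likelihood ratio argument, as in \citet{wong}. Given $G_0$, abbreviate $f_{G_0},h_{G_0},m_{G_0}$ to $f_0,h_0,m_0$. For a pair $(G,r)$ from Definition~\ref{def:complexity}, write
\[
u=f_G+r,\qquad\tilde m=h_G/u\in[-1,1],\qquad H=H(G,G_0).
\]

\begin{lemma}
\label{lem:length}
Suppose that $\cG$ has complexity $K$ and that $q$ is given by \eqref{eq:q}. Every pair satisfies
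\begin{equation}
\label{eq:affinity}
\int\sqrt{uf_0}\le1+K/n-H^2/4 .
\end{equation}
If $\Lambda(0)\ge\sum_i\log f_0(Z_i)>-\infty$ and $C$ is nonempty, then for all $t\in\cT$,
\begin{equation}
\label{eq:length}
|C|\le2t+\frac{2\{2K+\log(2J/\alpha)+Q(t)\}}{nt},
\end{equation}
where
\[
Q(t)=\max_{(G,r)}\left\{\sum_i\log\frac{u(Z_i)}{f_0(Z_i)}+t\Big|\sum_iv_i(\tilde m-m_0)(Z_i)\Big|\right\}.
\]
\end{lemma}

\begin{proof}
We have $\|\sqrt u-\sqrt{f_G}\|_2^2\le\int r\le K/n$, and so $\|\sqrt u-\sqrt{f_0}\|_2^2\ge H^2/2-K/n$. Substituting this into $2\int\sqrt{uf_0}=\int u+1-\|\sqrt u-\sqrt{f_0}\|_2^2$ gives \eqref{eq:affinity}.

Let $G'\in\cG$, and let $(G,r)$ be a pair that approximates it. Then $f_{G'}\le u$. For $|t|\le1$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
\[
\int e^{tv_i\mu}f_\theta\,dG'+\kappa\bar f_{G'}
\le(1+t^2)f_{G'}+tv_ih_{G'}+\kappa\bar f_{G'}
\le(1+t^2)u+tv_ih_G
\le u\,e^{t^2+tv_i\tilde m}.
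\]
It follows that for $t\in\cT$,
\[
\Lambda(\pm t)\le nt^2+\sum_i\log f_0(Z_i)\pm nt\widehat\Delta_{G_0}+Q(t).
\]
Add these two bounds, and use $\log q(Z)\ge\sum_i\log f_0(Z_i)-2K$ in the definitions of $\overline\Delta$ and $\underline\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
We prove the bound with failure probability $2\alpha'+9\delta$; the theorem follows on replacing $\delta$ by $\delta/9$. The constant $c_\delta$ may change from line to line.

For a function $w\ge0$, write $\langle w\rangle=\frac1n\sum_iw(Z_i)/f_0(Z_i)$. The $Z_i$ are independent with density $f_0$, so $\E\langle w\rangle\le\|w\|_1$. Define
\[
\ell(G)=\frac1n\sum_{i=1}^nv_i\frac{(h_G-h_0)(Z_i)}{f_0(Z_i)},\qquad\rho=\frac{\delta}{\sqrt n},\qquad\mathcal B=\{G:H(G,G_0)\le\rho\}.
\]
The functional $\ell$ is affine in $G$ and vanishes at $G_0$. The set $\mathcal B$ is convex and does not depend on the data.

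\medskip\noindent\emph{Step 1: finitely many priors control $\ell$.}
Let $\Phi(G)=\big(\int\mu c_j\,d(G-G_0)\big)_{j\le D}$, so that $\Phi(\mathcal B)$ is a bounded subset of $\R^D$. From this set, choose a basis of its linear span whose absolute determinant, computed within the span, is at least half of the supremum over all such bases. This is an approximate barycentric spanner \citep{awerbuch}. By Cramer's rule, every vector in $\Phi(\mathcal B)$ has coefficients of size at most $2$ in this basis.

After padding with copies of $G_0$, we obtain $G^1,\dots,G^D\in\mathcal B$ such that each $G\in\mathcal B$ has $\Phi(G)=\sum_jx_j\Phi(G^j)$ with $|x_j|\le2$. By Definition~\ref{def:rank}, the function $h_G-h_0$ is within $2r_0$ of $\sum_j\Phi_j(G)\psi_j$, for every $G$. Therefore
\[
\Big|h_G-h_0-\sum_jx_j(h_{G^j}-h_0)\Big|\le(2+4D)r_0 .
\]
Consequently $|\ell(G)|\le V$ on $\mathcal B$, where
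\[
V=2D\max_j|\ell(G^j)|+6D\langle r_0\rangle .
\]
If $G\notin\mathcal B$, then convexity of $H^2$ shows that $G_0+s(G-G_0)\in\mathcal B$ for $s=\rho^2/H^2(G,G_0)$. Hence, for every $G$,
\begin{equation}
\label{eq:ell}
|\ell(G)|\le V\{1+H^2(G,G_0)/\rho^2\}.
\end{equation}

\medskip\noindent\emph{Step 2: the competitor's length bounds $V$.}
Let $U_1,\dots,U_D$ be independent uniform variables on $[0,1]$, independent of everything else, and put
\[
G^*=G_0+\frac1D\sum_{j=1}^DU_j(G^j-G_0)\in\mathcal B .
\]
Then $\ell(G^*)=\frac1D\sum_jU_j\ell(G^j)$. Condition on the data, on $v$, and on all $U_j$ except the one that multiplies the largest $|\ell(G^j)|$. This shows that, with probability at least $1-\delta$,
\[
\max_j|\ell(G^j)|\le(2D/\delta)\,|\ell(G^*)|.
\]
Since $|m_G-h_G/f_0|\le|f_G-f_0|/f_0$ wherever $f_0>0$, we have
\[
|\widehat\Delta_{G^*}-\widehat\Delta_{G_0}-\ell(G^*)|\le\langle|f_{G^*}-f_0|\rangle .
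\]
The right-hand side has mean at most $2\rho$, so it is at most $2/\sqrt n$ with probability at least $1-\delta$. Proposition~\ref{prop:twopoint}, applied conditionally on $U$, gives
\[
|\widehat\Delta_{G^*}-\widehat\Delta_{G_0}|\le|C'|+2(n\delta)^{-1/2}
\]
with probability at least $1-2\alpha'-3\delta$. Finally, $\langle r_0\rangle\le1/(n\delta)$ with probability at least $1-\delta$. Altogether, with probability at least $1-2\alpha'-6\delta$,
\begin{equation}
\label{eq:V}
V\le c_\delta D^2\big(|C'|+n^{-1/2}\big).
\end{equation}

\medskip\noindent\emph{Step 3: $V$ bounds the length of $C$.}
The vector $(f_0(Z_i))_{i\le n}$ is the mean under $G_0$ of the bounded vector $(f_\theta(Z_i))_{i\le n}$. It thus lies in the convex hull of the range of that vector, and is attained by some finitely supported distribution. So $\Lambda(0)\ge\sum_i\log f_0(Z_i)$, and Lemma~\ref{lem:length} applies almost surely. We use the pairs from Proposition~\ref{prop:rank}(a), which share one function $r$.

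By \eqref{eq:affinity}, $\E\prod_i\sqrt{u(Z_i)/f_0(Z_i)}\le\exp(K-nH^2/4)$. Markov's inequality and a union bound show that, with probability at least $1-\delta$, all pairs satisfy
\begin{equation}
\label{eq:lr}
\sum_i\log\frac{u(Z_i)}{f_0(Z_i)}\le-\frac{nH^2}2+4K+2\log(1/\delta).
\end{equation}

By Auerbach's lemma, the span of $\psi_1,\dots,\psi_D$ in $L^1$ has a basis of unit vectors whose coordinate functionals have norm one. Let $\Gamma$ be the sum of the absolute values of these basis functions. Then $\|\Gamma\|_1\le D$, and each $\psi$ in the span satisfies $|\psi|\le\|\psi\|_1\Gamma$ almost everywhere. For each pair, $f_G-f_0$ is within $2r_0$ of some such $\psi$, and $\|\psi\|_1\le2H+2/n$. Hence, almost everywhere,
\[
|u-f_0|\le(2H+2/n)\Gamma+2r_0+r .
\]
With probability at least $1-2\delta$, both $\langle\Gamma\rangle\le D/\delta$ and $\langle2r_0+r\rangle\le(K+2)/(n\delta)$. Now $|\tilde m-h_G/f_0|\le|u-f_0|/f_0$, and $2D+2\le K$. On this event, therefore, all pairs satisfy
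\begin{equation}
\label{eq:lin}
\Big|\frac1n\sum_iv_i(\tilde m-m_0)(Z_i)\Big|\le|\ell(G)|+\frac{2DH}\delta+\frac{2K}{n\delta}.
\end{equation}

Suppose that $t\in\cT$ and $tV\le\rho^2/4$. Combine \eqref{eq:ell}, \eqref{eq:lr} and \eqref{eq:lin}, and use $-H^2/4+yH\le y^2$ with $y=2tD/\delta$. This gives
\[
\frac{Q(t)}n\le\frac{4K+2\log(1/\delta)}n+tV+\frac{4t^2D^2}{\delta^2}+\frac{2tK}{n\delta}.
\]
With $K'$ as in Theorem~\ref{thm:rate}, \eqref{eq:length} now yields
\[
|C|\le\frac{2K'}{nt}+2V+\frac{10tD^2}{\delta^2}+\frac{4K}{n\delta}.
\]
The events above do not depend on $t$, so $t$ may be chosen using $V$. Let $t_*=\min\{n^{-1/2},\delta^2/(4nV)\}$. If $t_*\ge1/n$, take $t\in\cT\cap[t_*/2,t_*]$, so that $1/(nt)\le2n^{-1/2}+8V/\delta^2$. If $t_*<1/n$, then $V>\delta^2/4$ and $|C|\le2\le8V/\delta^2$. In both cases,
\[
|C|\le c_\delta\big\{K'V+(K'+D^2)n^{-1/2}\big\}.
\]
The result follows from \eqref{eq:V} and $K'\le c_\delta D\log(n/\alpha)$.
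\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
Take $G_0=G_n$. Since $G_n\in\cG$, Lemma~\ref{lem:length} applies almost surely. Let $t_*=\sqrt{K'/n}\,/\{2(\sigma+1)\}$. If $t_*\notin[1/n,1]$, then the claimed bound exceeds $2$ and there is nothing to prove. Otherwise, fix $t\in\cT\cap[t_*/2,t_*]$.

Fix a pair $(G,r)$, and apply Definition~\ref{def:orth} with $a=\sign(h_G-h_0)$. By the Cauchy--Schwarz inequality,
\[
\|h_G-h_0\|_1\le\Big|\int b\,(f_G-f_0)\Big|+2\beta\le2\sigma H+2\beta .
\]
Because $\sqrt{uf_0}$ lies between $u$ and $f_0$, and $|\tilde m|,|m_0|\le1$, we have
\[
\sqrt{uf_0}\,|\tilde m-m_0|\le|h_G-h_0|+|u-f_0|.
\]
The right-hand side integrates to at most $2(\sigma+1)H+2\beta+K/n$. Let $w=\sqrt{u/f_0}\,\exp(t|\tilde m-m_0|/2)$. Using $e^y\le1+2y$ on $[0,1]$ together with \eqref{eq:affinity},
\begin{align*}
\int wf_0&\le1+\frac Kn-\frac{H^2}4+t\Big\{2(\sigma+1)H+2\beta+\frac Kn\Big\}\\
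&\le1+\frac{2K}n+4t^2(\sigma+1)^2+2t\beta .
\end{align*}
By the inequality of arithmetic and geometric means,
\[
\E\prod_iw(Z_i)=\prod_i\int wf_{\theta_i}\le\Big(\int wf_0\Big)^n .
\]
For every $v$, we have $Q(t)\le2\max_{(G,r)}\sum_i\log w(Z_i)$. Markov's inequality and a union bound over the pairs thus show that, with probability at least $1-\delta$, for all $v$,
\[
Q(t)\le6K+2\log(1/\delta)+8nt^2(\sigma+1)^2+4nt\beta .
\]
By \eqref{eq:length}, $|C|\le18t(\sigma+1)^2+2K'/(nt)+8\beta$. Our choice of $t$ gives the result.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}

\begin{proof}
Let $\mu$ correspond to the first coordinate. Fix an even Schwartz function $\chi$ on $\R$ whose Fourier transform equals one on $[-1,1]$. Let $B=2\sqrt{\log n}$ and $\chi_B(x)=B\chi(Bx)$. Given $a$, let $\tilde a$ be its convolution with $\chi_B$ in the first coordinate, and put $b=(x_1\tilde a-\partial_1\tilde a)/R$. Gaussian integration by parts gives $\E_\theta[b]=\mu(\theta)\E_\theta[\tilde a]$. Since $|\tilde a|\le\|\chi\|_1$ and $|\partial_1\tilde a|\le B\|\chi'\|_1$, we have $\E_\theta[b^2]=O(\log n)$.

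The bias is at most $\|g\|_1$, where $g=\chi_B*\phi-\phi$. The transform $\hat g(\xi)=\{\hat\chi(\xi/B)-1\}e^{-\xi^2/2}$ vanishes on $[-B,B]$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\[
\|g\|_1^2=O\big(\|\hat g\|_2^2+\|\hat g'\|_2^2\big)=O\Big(\int_B^\infty(1+\xi^2)e^{-\xi^2}d\xi\Big)=O(n^{-2}).
\]
Thus $\mu$ is $(\sigma,\beta)$-orthogonalizable with $\sigma=O(\sqrt{\log n})$ and $\beta=O(1/n)$, uniformly in $p$. Part (a) follows from Theorem~\ref{thm:rate}, since Proposition~\ref{prop:rank} gives $K=O(\log^{p+1}n)$.

For (b), divide $[0,1]$ into $n$ equal intervals, and divide $\Theta$ into $\lceil2Rnp\rceil^p$ cubes of side at most $\epsilon=1/(np)$. Represent each member of $\cG_k$ by $k$ masses and $k$ locations, allowing zero masses. Classify it by the intervals and cubes containing them, and choose one representative from each nonempty class. The logarithm of the number of classes is $O(kp\log(np))$.

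For the $j$th cube of a class, let $f_j^+$ and $f_j^-$ be the pointwise supremum and infimum of $f_\theta$ over that cube. These factor over coordinates, and
\[
\int f_j^+\le(1+\epsilon)^p\le1+2/n,\qquad\int f_j^-\ge(1-\epsilon)^p\ge1-1/n .
\]
Within a class, corresponding masses differ by at most $1/n$, and so do corresponding values of $\mu$. The inequality in Definition~\ref{def:complexity} therefore holds with
\[
r=\sum_{j=1}^k\big\{2(f_j^+-f_j^-)+(3/n+\kappa)f_j^+\big\},
\]
whose integral is $O(k\log(n)/n)$. Hence $\cG_k$ has complexity $O(kp\log(np))$, and Theorem~\ref{thm:rate} applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:counts}}

\begin{proof}
First consider one coordinate without zero inflation. Write its law as $P_\eta(dx)\propto e^{\eta x}P_0(dx)$, with mean $\nu(\eta)$, where $0$ is an interior natural parameter. Let $P_0$ have drift $d_0\ge0$ and L\'evy measure $\Pi$, and put $\varsigma(dy)=d_0\delta_0(dy)+y\,\Pi(dy)$. Differentiating the L\'evy--Khintchine formula gives $xP_0(dx)=(P_0*\varsigma)(dx)$.

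After exponential tilting, this says that $xP_\eta(dx)/\nu(\eta)$ is the law of $X+Y$, where $(X,Y)$ has law proportional to $e^{\eta(x+y)}P_0(dx)\varsigma(dy)$. In particular $X\sim P_\eta$. The sum is sufficient for $\eta$, so $\bar a(s)=\E[a(X)\mid X+Y=s]$ does not depend on $\eta$. It follows that $\E_\eta[X\bar a(X)]=\nu(\eta)\E_\eta[a(X)]$.

With a known zero-inflation probability $\pi$, put $b(x)=x\{\pi a(0)+(1-\pi)\bar a(x)\}$. This function vanishes at zero, so its expectation under the zero-inflated law is
\[
(1-\pi)\nu(\eta)\,\big\{\pi a(0)+(1-\pi)\E_\eta[a(X)]\big\}.
\]
This is the mean of the zero-inflated law times its expectation of $a$. Moreover, $|b(x)|\le x$.

With several independent coordinates, apply this construction to the coordinate of interest while holding the others fixed. After rescaling, $\mu$ is $(\sigma,0)$-orthogonalizable with $\sigma=O(1)$. The joint density is a mixture of at most $2^p$ exponential families of dimension at most $p$. Proposition~\ref{prop:rank} gives $K=O(\log^{p+1}n)$, and Theorem~\ref{thm:rate} gives the result.
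\end{proof}

\subsection{Proof of Corollary~\ref{cor:zip}}

\begin{proof}
Let $G_0$ be the point mass at $(\lambda_0,\pi_0)$, and let $G$ give mass $1/2$ to each of $(\lambda_0,\pi_0\pm\epsilon)$. The mass function is affine in $\pi$, so $f_G=f_{G_0}$ and $H(G,G_0)=0$. If $P_{\lambda_0}$ denotes the Poisson mass function, then
\[
(h_G-h_{G_0})(x)=\frac{\lambda_0\epsilon^2}{\lambda_{\max}}\{P_{\lambda_0}(x)-I(x=0)\}.
\]
Dividing by $f_{G_0}(x)$ gives
\[
(m_G-m_{G_0})(x)=c\,\{f_{G_0}(0)-I(x=0)\},\qquad c=\frac{\lambda_0\epsilon^2}{\lambda_{\max}(1-\pi_0)f_{G_0}(0)} .
\]
Now apply Proposition~\ref{prop:twopoint}, and use $\sum_iv_i=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rootn}}

\begin{proof}
Assume (ii). Given $\tau$, the variables $v_i\mu(\theta_{\tau(i)})-b(Z_i)$ are independent, with mean zero and uniformly bounded variance. By Chebyshev's inequality, an interval of length $O(n^{-1/2})$ centred at $\frac1n\sum_ib(Z_i)$ has the required coverage. This proves (i).

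Now assume (i). Put $\gamma(\theta)=\mu(\theta)\E_\theta[a(X)]$, and extend $\gamma$ and $f$ linearly to finitely supported signed measures on $\Theta$.

\medskip\noindent\emph{Step 1: $\gamma$ is Lipschitz in $H$.}
If the $\theta_i$ are drawn independently from $G$, then $\Delta$ has mean $\gamma(G)$ and variance at most $1/n$. Let $\delta=(1-2\alpha')/4$, and repeat the proof of Proposition~\ref{prop:twopoint} with $\gamma(G)$ in place of $\widehat\Delta_G$. Whenever $\sqrt nH(G,G')\le\delta$, both $\gamma(G)$ and $\gamma(G')$ are within $(n\delta)^{-1/2}$ of $C'$ with positive probability. Hence
\[
|\gamma(G)-\gamma(G')|\le(c+2\delta^{-1/2})/\sqrt n .
\]
Take $n=\lfloor\delta^2/H^2\rfloor$ if this is finite and at least $2$. Let $n\to\infty$ if $H=0$, and use $|\gamma|\le1$ in the remaining case. We obtain a constant $c_1$ such that $|\gamma(G)-\gamma(G')|\le c_1H(G,G')$ on $\cG_{\rm all}$.

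\medskip\noindent\emph{Step 2: finite parameter sets.}
Let $\Theta_0\subseteq\Theta$ be finite, and let $G$ give positive mass to each of its points and to no others. For a signed measure $\xi$ on $\Theta_0$, write $\|\xi\|_G^2=\int f_\xi^2/f_G$. If $\xi$ has total mass zero, then $H(G+\epsilon\xi,G)\le\epsilon\|\xi\|_G$ for small $\epsilon>0$, and so $|\gamma(\xi)|\le c_1\|\xi\|_G$. A general $\xi$ can be written as $sG+\xi_0$ with $\xi_0$ of mass zero, and then $\|\xi\|_G^2=s^2+\|\xi_0\|_G^2$. Hence $|\gamma(\xi)|^2\le(1+c_1^2)\|\xi\|_G^2$.

The Riesz representation theorem, applied to the subspace $\{f_\xi/f_G\}$ of $L^2(f_G)$, gives a function $b$ with $\E_\theta[b]=\gamma(\theta)$ on $\Theta_0$ and $\int b^2f_G\le1+c_1^2$. The functions that are unbiased and square integrable on $\Theta_0$ form a convex set. The minimax theorem for finitely many convex functions gives
\[
\inf_b\max_{\theta\in\Theta_0}\E_\theta[b^2]=\max_G\inf_b\int b^2f_G\le1+c_1^2 .
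\]
Here the bound extends to $G$ without full support, because $f_G\le f_{(1-\epsilon)G+\epsilon G'}/(1-\epsilon)$ for any $G'$.

\medskip\noindent\emph{Step 3: all of $\Theta$.}
Since $L^1\times\R$ is separable, we can choose $\vartheta_1,\vartheta_2,\dots$ such that the pairs $(f_{\vartheta_j},\gamma(\vartheta_j))$ are dense among the pairs $(f_\theta,\gamma(\theta))$. Let $c_2=2+c_1^2$. By Step 2, there is a $b_k$ that is unbiased, with second moment at most $c_2$, at each of $\vartheta_1,\dots,\vartheta_k$.

The elements $(b_kI(j\le k))_{j\ge1}$ form a bounded sequence in the Hilbert space $\bigoplus_jL^2(2^{-j}f_{\vartheta_j})$. By weak compactness and Mazur's lemma, some convex combinations $\tilde b_k$ of $\{b_l:l\ge k\}$ converge in every $L^2(f_{\vartheta_j})$. Along a subsequence, they converge almost surely under every $f_{\vartheta_j}$. Let $b$ be the limit where it exists, and zero elsewhere. Then $b$ is unbiased, with second moment at most $c_2$, at every $\vartheta_j$.

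Finally, take any $\theta$, and approximate its pair by those of the $\vartheta_j$. Convergence in $L^1$ gives $\E_\theta[\min(b^2,N)]\le c_2$ for all $N$, and so $\E_\theta[b^2]\le c_2$. Truncating $b$ at $\pm N$ changes each of its expectations by at most $c_2/N$. Passing to the limit and then letting $N\to\infty$ gives $\E_\theta[b]=\gamma(\theta)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
Draw the $\theta_i$ independently and uniformly from $\{-1,1\}^p$, and let $s_i=\mu(\theta_{\tau(i)})$. We compare two rules. Since $C'$ is valid for every combination of a rule and a parameter vector, the first rule may depend on the parameter vector.

Rule A sets $v_i$ equal to the first coordinate of the point of $\{\theta_1,\dots,\theta_n\}$ nearest to $Z_i$. By a Gaussian tail bound and a union bound,
\[
P(v\ne s)\le n^2\,\E\exp(-\|\theta_1-\theta_2\|^2/8)=n^2\Big(\frac{1+e^{-1/2}}2\Big)^p,
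\]
which is at most $1/n$ if $p\ge15\log n$. If there is no shuffle, Rule A instead outputs the constant vector $s$. In either case, $v=s$ and $\Delta=1$ with probability at least $1-1/n$.

Rule B draws the $v_i\in\{-1,1\}$ independently, with mean $\tanh(Z_{i1})$. This is the posterior law of $s$ given $Z$. Hence $(Z,v)$ under Rule B has the law of $(Z,s)$, which is within total variation distance $1/n$ of the law of $(Z,v)$ under Rule A. It follows that, under Rule B, $1\in C'$ with probability at least $1-\alpha'-2/n$.

Under Rule B, $\Delta$ is an average of bounded independent variables with mean $\gamma_0=\E[\tanh^2(Z_{11})]<1$. Thus, with probability at least $1-2\alpha'-o(1)$, the interval $C'$ contains both $1$ and a point below $(1+\gamma_0)/2$. This bound holds on average over the parameters, and therefore for some fixed parameter vector. Take $c_0=(1-\gamma_0)/2$.
\end{proof}

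\end{document}
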